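# Limits of Weighted Convergence: When Estimated Weights Cannot Improve on Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai and Liao (2013) observed that a rate-optimal covariance estimator does not by itself justify its use as a weight matrix. For panel regressions they proved the required "weighted convergence" under Gaussian, serially independent errors. We show that outside this case it can fail for every estimator.

We study $N$ independent units over $T$ periods, with $N/T\to\infty$ and serially uncorrelated errors whose standard deviations are drawn from a density. We construct error laws whose unit densities are within a factor $1\pm\Delta$ of the Gaussian ones, and under which the operator-norm error of thresholding has exactly its Gaussian distribution. Yet when $N\Delta^2/T\to\infty$, a multiple of the identity is an asymptotically minimax weight matrix.

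For errors that are $\rho$-mixing at rate $k^{-a}$, the threshold is $N\asymp T^{1+2a}$. Consider the interactive-effects regression with one fixed regressor and a known number of strong factors. Below the threshold, a feasible estimator attains the oracle variance without normality. Above it, no test valid over the class has more local power than the unweighted principal components test, even when the errors happen to be Gaussian. For $\chi^2$-neighborhoods of the Gaussian law, we also find the exact one-sided power envelope at the threshold.

## 1 Introduction

Efficient estimation in a large panel calls for the inverse of an $N\times N$ error covariance $\Sigma_u$. If $\Sigma_u$ is well conditioned and has boundedly many nonzero entries in each row, thresholding a sample of $T$ Gaussian errors gives
$$\|\widehat\Sigma_u^{-1}-\Sigma_u^{-1}\|=O_p\big(\sqrt{\log N/T}\big),\tag{1.1}$$
and this rate is optimal (Bickel and Levina 2008; Cai and Zhou 2012). Bai and Liao (2013) call (1.1) *absolute convergence*. They point out that inference needs *weighted convergence* instead: a bilinear form in $\widehat\Sigma_u^{-1}-\Sigma_u^{-1}$, with the errors as one argument, must be negligible.

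In their paper, the gap between the two notions is closed by a finer proof. This paper shows that the gap can be a limit on what the data reveal, and locates that limit.

### 1.1 Panel data model with interactive effects

Consider
$$y_{it}=x_{it}\beta+\lambda_i'f_t+u_{it},\qquad i\le N,\ t\le T,\tag{1.2}$$
or $Y=\beta X+\Lambda F'+U$ in $N\times T$ form, with $r$ factors. The weighted principal components (WPC) estimator solves
$$\min_{\beta,\Lambda,F}\ \|W^{1/2}(Y-\beta X-\Lambda F')\|_F^2.\tag{1.3}$$
The choice $W=I_N$ gives the principal components (PC) estimator of Bai (2009). Bai and Liao (2013, Theorem 5.1) show that an estimated weight does as well as the oracle $W=\Sigma_u^{-1}$ when $N/T\to\infty$. They assume Gaussian, serially independent errors and leave the non-Gaussian case open.

### 1.2 Uncorrelated but dependent errors

We keep the errors serially uncorrelated and independent across units, so $\Sigma_u$ is diagonal. Both PC and the oracle are then asymptotically normal and correctly centered, and the oracle has the smaller variance. We give up only normality and serial *independence*.

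The difficulty is that a small skewness, spread over all periods, can imitate a slope that varies with the error variance. A weighted estimator is misled by such a slope, while the unweighted one averages it out.

### 1.3 Summary of contributions

All results assume independent units, $N/T\to\infty$, and error standard deviations drawn from a density on a compact interval.

First, we treat weighted convergence as an estimation problem and find the limit of its minimax risk on both sides of a threshold. For errors that are $\rho$-mixing at rate $k^{-a}$, the risk vanishes if and only if $N=o(T^{1+2a})$. When $N/T^{1+2a}\to\infty$, a nonrandom scalar weight is asymptotically minimax. This holds even if the errors are observed, and the least favorable laws satisfy (1.1) whenever $\log N=o(T)$.

Second, we show that the same threshold governs inference on $\beta$ in (1.2), with a fixed regressor and strong factors. Below it, a feasible WPC estimator attains the oracle variance under fourth-moment conditions. Above it, the whole gain from weighting is lost, for every valid test and even at the Gaussian law.

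Third, we construct strictly stationary examples. Above the threshold they remove at least the share of the gain that comes from the regressor's time averages.

Fourth, for $\chi^2$-neighborhoods of the Gaussian law, we obtain the exact one-sided power envelope at the threshold. It is approached by WPC with smoothed inverse-variance weights.

The lower bounds apply to any sparse model that contains our diagonal one. The upper bounds are proved only for independent units.

The closest earlier result is in Bai, Choi and Liao (2021, Section 2.3). For independent skewed errors, they calculate that plug-in weights require $N=o(T)$, and they leave higher-order debiasing under weak dependence as an open problem. Our results show how far any such debiasing can go.

Bias from estimated weights was studied earlier by Carroll and Cline (1988), and by Altonji and Segal (1996), who also considered sample splitting. Leaving a gap between dependent subsamples is likewise known; see Semenova et al. (2023). These works analyze particular procedures. Lower bounds such as those of Cai and Zhou (2012) concern the difficulty of estimating $\Sigma_u$, which is easy here.

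Our conclusion resembles the finite-sample fact that exact unbiasedness over a rich class of error laws forces linearity (Portnoy 2022; Pötscher and Preinerstorfer 2024). We require only asymptotic validity over a shrinking neighborhood. The duality used for the power envelope follows Donoho (1994) and Armstrong and Kolesár (2018), and our expansion of WPC builds on Bai (2009) and Moon and Weidner (2015). The main new ingredient is Proposition 3.1.

Section 2 formulates the problem. Section 3 gives the construction and the minimax risk. Section 4 treats model (1.2), and Section 5 concludes. Proofs are in the appendices.

We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, $|v|$ for the Euclidean norm, and $\langle A,B\rangle=\mathrm{tr}(A'B)$. The projector on the columns of $A$ is $P_A$, and $M_A=I-P_A$. The rows of $U$, $X$ and $Z$ are the $T$-vectors $u_i$, $x_i$ and $z_i$. The standard normal density in any dimension is $\varphi$, and $C$ is a generic constant. We put $\tau=(NT)^{-1/2}$. **All limits are taken as $T\to\infty$ and $N/T\to\infty$.**

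## 2 Weighted Convergence as an Estimation Problem

Let $Z$ be a nonrandom $N\times T$ matrix with
$$\max_i|z_i|^2\le CT,\qquad \tau^2\|Z\|_F^2\to D>0.\tag{2.1}$$
The *oracle score* is $S=\tau\langle Z,\Sigma_u^{-1}U\rangle$. Weighted convergence of an estimator $\widehat W$ means that $\tau\langle Z,\widehat WU\rangle-S=o_p(1)$.

**Example 2.1.** In the factor model, let the $t$th column of $Z$ be $\sqrt T$ times a column of $\Lambda$, and let the other columns vanish. The weighted error is then a coordinate of $N^{-1/2}\Lambda'(\widehat W-\Sigma_u^{-1})U_t$, where $U_t$ is the $t$th column of $U$. This is the quantity in Proposition 4.1 of Bai and Liao (2013).

**Example 2.2.** In model (1.2), take $Z=X$ or $Z=M_\Lambda XM_F$. This gives weighted errors of the kind studied in their Section 5.3.

For a class $\mathcal P$ of error laws, define
$$\mathcal R(\mathcal P)=\inf_{\widehat S}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E(\widehat S-S)^2,$$
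where $\widehat S$ ranges over all functions of $U$. With nonrandom parameters and regressors, every statistic computed from $Y$ is such a function. A lower bound on $\mathcal R$ therefore covers every covariance estimator, bias correction and splitting scheme.

## 3 Limits of Weighted Convergence

### 3.1 General conditions

Fix $K\ge3$ and a density $p$ that is continuous and positive on its support $[\underline\sigma,\bar\sigma]\subset(0,\infty)$.

**Assumption 3.1.**

(i) $u_i=\sigma_ie_i$, where the pairs $(\sigma_i,e_i)$ are independent over $i$ and $\sigma_i$ has density $p$.

(ii) Conditionally on $\sigma_i$, $\mathbb Ee_i=0$ and $\mathbb Ee_ie_i'=I_T$.

(iii) Conditionally on $\sigma_i$, $\mathbb E(v'e_i)^4\le K$ for every unit vector $v$, and $\mathrm{var}(\sum_{t\in\mathcal T}e_{it}^2)\le K|\mathcal T|$ for every interval $\mathcal T$ of periods.

Thus $\Sigma_u=\mathrm{diag}(\sigma_i^2)$. The conditional law of $e_i$ may depend on $i$, $\sigma_i$ and $T$. We write $\sigma$ for a generic draw from $p$ and put
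$$\gamma=\mathbb E\sigma^{-2}-1/\mathbb E\sigma^2>0.$$

We consider three classes of laws satisfying Assumption 3.1. Each has an *index* $\kappa_T$.

- **Odd perturbations $\mathcal O(\Delta)$**, with $\Delta=\Delta_T\le1/8$. Given $\sigma_i$, the density of $e_i$ is $\varphi(1+q_i)$, where $q_i(-e)=-q_i(e)$ and $|q_i|\le\Delta$. The index is $N\Delta^2/T$.

- **$\chi^2$-neighborhoods $\mathcal G(\delta)$**, with $\delta=\delta_T$. Given $\sigma_i$, the density of $e_i$ is $\varphi(1+q_i)$, and $\chi_i^2=\int q_i^2\varphi$ satisfies $N^{-1}\sum_i\mathbb E\chi_i^2\le\delta^2$. The index is $N\delta^2/T$.

- **Mixing errors $\mathcal M(a)$**, with $a>0$. Given $\sigma_i$, $\rho_i(k)\le Kk^{-a}$ for all $k\ge1$. Here $\rho_i(k)$ is the largest correlation, over all $t$, between a function of $(e_{is})_{s\le t}$ and a function of $(e_{is})_{s\ge t+k}$. The index is $N/T^{1+2a}$.

All three contain the Gaussian law $\mathbb P_0$, under which $e_i\sim\mathcal N(0,I_T)$. Members of $\mathcal M(a)$ need not be close to Gaussian.

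**Lemma 3.1.** *Under any law in $\mathcal O(\Delta)$:*

*(i) A function of $(\Sigma_u,U)$ that is invariant to changing the sign of any row of $U$ has the same distribution as under $\mathbb P_0$.*

*(ii) $\rho_i(k)\le4\Delta$ for all $i$ and $k\ge1$.*

Part (i) applies to $\|\widehat\Sigma_u^{-1}-\Sigma_u^{-1}\|$ when $\widehat\Sigma_u$ is obtained from $UU'/T$ by a sign-symmetric thresholding rule. Absolute convergence is therefore exactly as good in $\mathcal O(\Delta)$ as under normality.

### 3.2 A least favorable family

For a continuous function $g$ with $\mathbb Eg(\sigma)=0$, define
$$G(s)=\int_{\underline\sigma}^sg\,p,\qquad J(g)=\mathbb E\Big[\frac{G(\sigma)}{p(\sigma)\sigma^2}\Big]^2.$$
Let $V$ be a nonrandom matrix with rows $v_i$ that satisfies (2.1) with limit $D_V$. Let $\mathbb Q_\theta$ be the law under which the units are independent, $\sigma_i\sim p$, and
$$u_i\mid\sigma_i\ \sim\ \mathcal N\big(\theta\tau g(\sigma_i)v_i,\ \sigma_i^2I_T\big).$$
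This law violates Assumption 3.1, because its mean varies with its variance. It can nevertheless be imitated by a law that satisfies the assumption.

**Proposition 3.1.** *Given $V$, $g$ and $\varepsilon>0$, there is a constant $C_\varepsilon$ with the following property. For every fixed $\theta$ and all large $T$, there is a law $\mathbb P_\theta\in\mathcal O(C_\varepsilon|\theta|\sqrt{T/N})$ such that:*

*(i) The total variation distance between the laws of $U$ under $\mathbb P_\theta$ and $\mathbb Q_\theta$ is at most $\varepsilon|\theta|+o(1)$.*

*(ii) $T^{-1}\sum_i\mathbb E\chi_i^2\le2(1+\varepsilon)\theta^2D_VJ(g)+o(1)$.*

The proof perturbs each conditional density by a derivative with respect to $\sigma$ that leaves the mean and covariance unchanged. Since $\sigma_i$ is unobserved, an integration by parts turns this perturbation into an approximate shift of the mean.

### 3.3 Minimax risk

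**Theorem 3.1.** *Suppose (2.1) holds. Let $\mathcal P$ be $\mathcal O(\Delta)$, $\mathcal G(\delta)$ or $\mathcal M(a)$, with index $\kappa_T$.*

*(i) If $\kappa_T\to0$, then $\mathcal R(\mathcal P)\to0$.*

*(ii) If $\liminf\kappa_T>0$, then $\liminf\mathcal R(\mathcal P)>0$. Moreover, no estimator $\widehat W$ achieves weighted convergence along every sequence of laws in $\mathcal P$.*

*(iii) If $\kappa_T\to\infty$, then $\mathcal R(\mathcal P)\to D\gamma$. This limit is attained by the nonrandom weight $\widehat W=I_N/\mathbb E\sigma^2$.*

**Remark 3.1.** Take $\Delta=(T/N)^{1/4}$, which tends to zero. The index of $\mathcal O(\Delta)$ is then $\sqrt{N/T}\to\infty$. So throughout the regime $N/T\to\infty$, a vanishing departure from normality rules out weighted convergence while leaving absolute convergence untouched.

## 4 Panel Data Models with Interactive Effects

### 4.1 Assumptions on the design

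The matrices $X$, $\Lambda$ and $F$ are nonrandom, and $r$ is known. From now on $Z=M_\Lambda XM_F$.

**Assumption 4.1.** For some constant $C$ and all large $T$:

(i) $\max_i|x_i|^2\le CT$, $\max_t\sum_ix_{it}^2\le CN$ and $\max_i|\lambda_i|\le C$.

(ii) The eigenvalues of $\Lambda'\Lambda/N$ lie in $[1/C,C]$. So do those of $L^{-1}\sum_{t\le L}f_tf_t'$ for $C\le L\le T$.

(iii) $\tau^2\|M_\Lambda XM_{\widetilde F}\|_F^2\ge1/C$ for every $T\times r$ matrix $\widetilde F$, and $\tau^2\|Z\|_F^2\to D$.

Condition (iii) is the identification condition of Bai (2009). Define
$$\Gamma_0=D/\mathbb E\sigma^2,\qquad \Gamma_e=D\,\mathbb E\sigma^{-2}=\Gamma_0+D\gamma.$$
These are the asymptotic precisions of PC and of the oracle. Their ratio can be arbitrarily large.

We treat $p$ and $D$ as known, which strengthens the lower bounds. The estimators in Theorem 4.1 do not use $D$, and they use $p$ only through bounds on its support.

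### 4.2 Efficient estimation below the threshold

Call a function $w$ on $[0,\infty)$ *admissible* if it is positive, twice continuously differentiable, and constant near zero and near infinity. Let $w_e$ be admissible and equal to $\sigma^{-2}$ on $[\underline\sigma,\bar\sigma]$. A subscript $[L]$ denotes restriction to the first $L$ periods.

Let $(\widehat\beta_{PC},\widehat F)$ be the PC estimator from the full panel, and put
$$\widehat\sigma_i^2=\frac{|M_{\widehat F_{[L]}}(y_{i[L]}-\widehat\beta_{PC}\,x_{i[L]})|^2}{L-r},\qquad \widehat W=\mathrm{diag}\big(w(\widehat\sigma_i)\big).$$

- The *plug-in* WPC takes $L=T$ and solves (1.3) on the full panel.
- The *separated* WPC takes $T^{3/4}\le L=o(T)$ and solves (1.3) on the periods $t>2L$.

**Theorem 4.1.** *Suppose Assumptions 3.1 and 4.1 hold.*

*(i) $\sqrt{NT}(\widehat\beta_{PC}-\beta)\to^d\mathcal N(0,\Gamma_0^{-1})$.*

*(ii) Let $\mathcal P$ be one of the three classes, with $\kappa_T\to0$, and let $w=w_e$. For $\mathcal O(\Delta)$ and $\mathcal G(\delta)$, let $\widehat\beta$ be the plug-in WPC. For $\mathcal M(a)$, let it be the separated WPC, with $L$ chosen so that $N=o(L^{1+2a})$. Then, along every sequence of laws in $\mathcal P$,*
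$$\sqrt{NT}(\widehat\beta-\beta)\to^d\mathcal N(0,\Gamma_e^{-1}).$$

Part (i) is essentially due to Bai (2009). We include it to show that $\beta$ remains estimable at the usual rate however large $N$ is.

### 4.3 Optimality of PC above the threshold

Consider testing $\beta=\beta_0$ at level $\alpha\in(0,1)$, and let $c_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

A test is *valid over $\mathcal P$* if its null rejection probability is at most $\alpha+o(1)$ along every sequence of laws in $\mathcal P$ and every sequence $(\Lambda,F)$ satisfying Assumption 4.1.

Fix one such sequence $(\Lambda,F)$ and a number $h>0$. The *Gaussian power* of a test is the upper limit of its rejection probability when $\beta=\beta_0+h\tau$ and the errors follow $\mathbb P_0$. The tests based on PC and on the oracle have Gaussian power $\Phi(h\sqrt{\Gamma_0}-c_\alpha)$ and $\Phi(h\sqrt{\Gamma_e}-c_\alpha)$, respectively.

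**Theorem 4.2.** *Suppose Assumption 4.1 holds. Consider any test valid over one of the three classes.*

*(i) If $\liminf\kappa_T>0$, its Gaussian power is strictly less than $\Phi(h\sqrt{\Gamma_e}-c_\alpha)$.*

*(ii) If $\kappa_T\to\infty$, its Gaussian power is at most $\Phi(h\sqrt{\Gamma_0}-c_\alpha)$.*

In case (ii), suppose an estimator satisfies $\sqrt{NT}(\widetilde\beta-\beta)\to^d\mathcal N(0,s^2)$ along all sequences of parameters and laws in the model. Applying the theorem to its $t$-test gives $s^2\ge\Gamma_0^{-1}$. In this sense unweighted PC is efficient, although the oracle is valid over the same class and has a smaller variance.

**Remark 4.1.** Bai and Liao (2013) impose exponential strong mixing, under which the barrier lies much further out. Replace the condition defining $\mathcal M(a)$ by the bound $\exp(-ck^b)$ on each unit's strong mixing coefficients, where $0<b\le1$. Then the separated WPC with a suitable $L$ is efficient if $\log N=o(T^b)$. The conclusion of Theorem 4.2(ii) holds if $\log N/T^b\to\infty$.

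### 4.4 Strictly stationary errors

The laws used for Theorem 4.2 are covariance stationary, but their odd moments depend on the regressor path. Let $\mathcal M_s(a)\subset\mathcal M(a)$ consist of the laws under which, given $\sigma_i$, each $e_i$ is a stretch of a strictly stationary process on $\mathbb Z$ with $\rho_i(k)\le Kk^{-a}$ at every lag. Let $\bar z_i$ be the time average of $z_i$.

**Theorem 4.3.** *Suppose Assumption 4.1 holds, and there are bounded numbers $\mu_i$ with $N^{-1}\sum_i(\bar z_i-\mu_i)^2\to0$ and $N^{-1}\sum_i\mu_i^2\to D_b>0$. If $N/T^{1+2a}\to\infty$, every test valid over $\mathcal M_s(a)$ has Gaussian power at most*
$$\Phi\big(h\sqrt{\Gamma_e-D_b\gamma}-c_\alpha\big).$$
*The least favorable laws depend on the design only through $(\mu_i)$.*

Thus at least a fraction $D_b/D$ of the gain in precision is lost. We do not claim that the remainder is attainable.

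For example, let $x_{it}=\mu_i+\eta_{it}$, where the vector $(\mu_i)$ is orthogonal to $\Lambda$ and the time average of the factors tends to zero. Let the $\eta_{it}$ be bounded i.i.d. variables with mean zero and positive variance. Then $D=D_b+\mathrm{var}(\eta_{it})$, so the fraction can be close to one. The least favorable errors are independent of the $\eta_{it}$ and of the factors.

### 4.5 Optimal weights at the threshold

For $0<\kappa<\infty$, define
$$\Psi(h,\kappa)=\sup_{w\ \mathrm{admissible}}\ \frac{h\sqrt D\,\mathbb Ew(\sigma)-\sqrt{(\kappa/2)\,\mathbb E[\sigma^4w'(\sigma)^2]}}{\sqrt{\mathbb E[\sigma^2w(\sigma)^2]}},\tag{4.1}$$
where $w'$ is the derivative of $w$.

**Theorem 4.4.** *Suppose Assumption 4.1 holds and $N\delta^2/T\to\kappa\in(0,\infty)$. The supremum of the Gaussian power over tests valid over $\mathcal G(\delta)$ is*
$$\Phi\big(\Psi(h,\kappa)-c_\alpha\big).$$
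*It is approached by tests based on the plug-in WPC. With $g_0(\sigma)=1-\sigma^2/\mathbb E\sigma^2$, we have $\Psi(h,\kappa)=h\sqrt{\Gamma_0}$ if and only if $\kappa\ge2Dh^2J(g_0)$.*

Without the derivative term, (4.1) is maximized by $w=\sigma^{-2}$. That term is the worst-case bias from estimating the weights, and it favors flatter weights. For a given alternative, constant weights become exactly optimal at a finite value of $\kappa$.

## 5 Conclusion

Absolute convergence can hold at its Gaussian rate while weighted convergence is impossible. For independent units with uncorrelated errors that are $\rho$-mixing at rate $k^{-a}$, the oracle gain from weighting is fully available when $N\ll T^{1+2a}$. None of it is available when $N\gg T^{1+2a}$.

The assumptions of normality and serial independence in Bai and Liao (2013) can therefore be relaxed in the diagonal case, but second moments and a fixed polynomial mixing rate cannot replace them for all $N$. Matching upper bounds for non-diagonal sparse $\Sigma_u$, and the exact bound under strict stationarity, remain open.

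## Appendix A: Proofs for Section 3

Write $s_i=\tau z_i'u_i$, so that $S=\sum_i\sigma_i^{-2}s_i$. For $g_0(\sigma)=1-\sigma^2/\mathbb E\sigma^2$, direct calculation gives
$$\mathbb Eg_0=0,\qquad \mathbb E[g_0/\sigma^2]=\mathbb E[g_0^2/\sigma^2]=\gamma.\tag{A.1}$$

### A.1 Proof of Lemma 3.1

Given $\Sigma_u$, averaging the density of $U$ over the $2^N$ sign changes gives the Gaussian density. This proves (i).

Every marginal density of $e_i$ is within a factor $1\pm\Delta$ of the Gaussian one. Hence the joint density of a past block and a future block, divided by the product of their marginals, lies in
$$\Big[\frac{1-\Delta}{(1+\Delta)^2},\ \frac{1+\Delta}{(1-\Delta)^2}\Big]\subset[1-4\Delta,\,1+4\Delta].$$
Centered functions $f_1,f_2$ of the two blocks therefore satisfy $|\mathbb Ef_1f_2|\le4\Delta\,\mathbb E|f_1|\,\mathbb E|f_2|$. This proves (ii). ∎

It follows that $\mathcal O(T^{-a}/8)\subset\mathcal M(a)$. Clearly also $\mathcal O(\min\{\delta,1/8\})\subset\mathcal G(\delta)$. So each class with index $\kappa_T$ satisfies
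$$\mathcal P\supset\mathcal O(\Delta)\quad\text{for some }\Delta\text{ with }N\Delta^2/T\ge\min\{\kappa_T,N/T\}/64.\tag{A.2}$$

### A.2 Proof of Proposition 3.1

*Step 1: the perturbation.* For a unit vector $v$ and $e\in\mathbb R^T$, put
$$\zeta=v'e,\qquad \xi=(|e|^2-T)/\sqrt{2T}.$$
Under $\varphi$, the law of $(\zeta,\xi)$ does not depend on $v$ and converges to $\mathcal N(0,I_2)$.

Let $\Upsilon:\mathbb R\to[0,1]$ be smooth, even, compactly supported and equal to one on $[-1,1]$. For a large constant $m$, define
$$\psi=\zeta\,\Upsilon(\zeta/m)\,\Upsilon(\xi/m),$$
which we regard as a function of either $(\zeta,\xi)$ or $e$. Then $|\psi|\le|\zeta|$. By the Cauchy–Schwarz and Chebyshev inequalities, $\int(\zeta-\psi)^2\varphi\le\sqrt6/m$.

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2I_T)$ density, and put
$$k_\sigma(u)=\sigma^{-1}\psi(u/\sigma)\varphi_\sigma(u).$$
Since $e'\nabla\psi=\zeta\psi_\zeta+(\sqrt{2T}+2\xi)\psi_\xi$, differentiation gives
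$$\partial_\sigma k_\sigma(u)=\frac{\sqrt{2T}}{\sigma^2}H(u/\sigma)\varphi_\sigma(u),\qquad H=\xi\psi-\psi_\xi-\frac{\psi+\zeta\psi_\zeta+2\xi\psi_\xi}{\sqrt{2T}}.$$
The function $H$ is odd in $e$. It is bounded and Lipschitz in $(\zeta,\xi)$, with constants depending only on $m$.

The integral $\int u\,k_\sigma(u)\,du=\int e\,\psi\varphi\,de$ does not depend on $\sigma$. We may differentiate under the integral because $\psi$ has compact support in $e$. This yields
$$\int e\,H(e)\varphi(e)\,de=0.\tag{A.3}$$

*Step 2: the law $\mathbb P_\theta$.* For unit $i$, take $v=v_i/|v_i|$, or any unit vector if $v_i=0$. Put $\epsilon_i=\tau|v_i|$, so that $\max_i\epsilon_i^2\le C/N$ and $\sum_i\epsilon_i^2\to D_V$. Given $\sigma_i=\sigma$, let $e_i$ have density
$$\varphi\,(1+\omega_iH),\qquad \omega_i=-\theta\epsilon_i\sqrt{2T}\,\frac{G(\sigma)}{p(\sigma)\sigma^2}.\tag{A.4}$$
The function $\omega_iH$ is odd and bounded by $C_m|\theta|\sqrt{T/N}$, so (A.4) is a density for large $T$. Its mean is zero by (A.3). The other conditions of Assumption 3.1 involve only even functions, whose expectations are the Gaussian ones. Hence $\mathbb P_\theta\in\mathcal O(C_m|\theta|\sqrt{T/N})$.

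Moreover,
$$T^{-1}\sum_i\mathbb E\chi_i^2=2\theta^2J(g)\Big(\sum_i\epsilon_i^2\Big)\int H^2\varphi.$$
As $T\to\infty$ and then $m\to\infty$, the last integral tends to the second moment of a product of two independent standard normals, which is one. This proves (ii) for large $m$.

*Step 3: integration by parts.* The conditional density of $u_i$ is $\varphi_\sigma-\theta\epsilon_i(G/p)\,\partial_\sigma k_\sigma$. The function $G$ has derivative $gp$ and vanishes at both endpoints. The marginal density of $u_i$ is therefore exactly
$$\int p(\sigma)\,\varphi_\sigma(u)\,\big\{1+\theta\epsilon_i\sigma^{-1}g(\sigma)\psi(u/\sigma)\big\}\,d\sigma.\tag{A.5}$$
For large $T$, the integrand is itself a joint density of $(\sigma_i,u_i)$. Let $\widetilde{\mathbb Q}_\theta$ be the product of these joint laws. Then $U$ has the same law under $\mathbb P_\theta$ and $\widetilde{\mathbb Q}_\theta$.

Put $x=\theta\epsilon_ig(\sigma)/\sigma$. Relative to $\varphi_\sigma$, the conditional densities under $\widetilde{\mathbb Q}_\theta$ and $\mathbb Q_\theta$ are $1+x\psi\ge1/2$ and $\exp(x\zeta-x^2/2)$. Their squared Hellinger distance, defined as $\int(\sqrt{f_1}-\sqrt{f_2})^2$, is at most
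$$2\int\big(\exp(x\zeta-x^2/2)-1-x\psi\big)^2\varphi\le4x^2\int(\zeta-\psi)^2\varphi+4\big(\exp(x^2)-1-x^2\big).$$
Averaging over $\sigma$ and summing over $i$, the squared Hellinger distance between $\widetilde{\mathbb Q}_\theta$ and $\mathbb Q_\theta$ is at most $C\theta^2/m+O(1/N)$, with $C$ independent of $m$ and $\theta$. Total variation is at most the Hellinger distance and does not increase under marginalization. This proves (i) for large $m$. ∎

### A.3 Weights computed from the true errors

Let $w$ be admissible. Let $\mathcal T$ be an interval of $L\to\infty$ periods, and let $Q$ be a nonrandom projector in $\mathbb R^L$ of fixed rank $r\ge0$. Put
$$\widetilde\sigma_i^2=|(I-Q)u_{i,\mathcal T}|^2/(L-r),\qquad \widetilde w_i=w(\widetilde\sigma_i),\qquad w_i=w(\sigma_i).$$
Let $R_i$ denote either $v'u_i$ or $(v_1'u_i)(v_2'u_i)$, where $v,v_1,v_2$ are unit vectors and $v_1'v_2=0$.

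**Lemma A.1.** *Under Assumption 3.1, uniformly in $i$ and the vectors:*

*(i) $\mathbb E[(\widetilde w_i-w_i)^2\mid\sigma_i]\le C/L$ and $|\mathbb E\widetilde w_i-\mathbb Ew(\sigma)|\le C/L$.*

*(ii) In $\mathcal M(a)$, suppose the vectors are supported on one side of $\mathcal T$, at distance at least $L$. Then $|\mathbb E\widetilde w_iR_i|\le CL^{-a-1/2}$.*

*(iii) In $\mathcal G(\delta)$, suppose $L=T$, $Qv_1=v_1$ and $Qv_2=0$. Then $|\mathbb E\widetilde w_iR_i|^2\le C\,\mathbb E\chi_i^2/T$. If $R_i=v'u_i$ and $Qv=0$, then $C$ may be replaced by $\tfrac12\mathbb E[\sigma^4w'(\sigma)^2]+o(1)$.*

*Proof.* Condition on $\sigma_i$. Then $\widetilde\sigma_i^2$ has mean $\sigma_i^2$. Its variance is $O(1/L)$, because $|u_{i,\mathcal T}|^2$ has variance $O(L)$ and $\mathbb E|Qu_{i,\mathcal T}|^4=O(1)$. The map $x\mapsto w(\sqrt x)$ has two bounded derivatives, which gives (i).

The variable $R_i$ has conditional mean zero and bounded variance. Part (ii) therefore follows from (i) and the definition of $\rho_i(L)$.

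For (iii), $(\widetilde w_i-w_i)R_i$ has mean zero under the Gaussian law. Indeed, it changes sign under $u\mapsto-u$ in the linear case, and under $u\mapsto(I-2Q)u$ in the product case. Hence
$$|\mathbb E[\widetilde w_iR_i\mid\sigma_i]|=\Big|\int(\widetilde w_i-w_i)R_i\,q_i\varphi\Big|\le\chi_i\Big(\int(\widetilde w_i-w_i)^2R_i^2\,\varphi\Big)^{1/2}.$$
Put $x=\widetilde\sigma_i^2/\sigma_i^2-1$ and $n=T-r$. Then $\widetilde w_i-w_i=\sigma_iw'(\sigma_i)x/2+O(x^2)$. Under $\varphi$, the variable $n(1+x)$ is chi-squared with $n$ degrees of freedom, so the last integral is $O(1/T)$.

If $Qv=0$, then $\int x^2(v'e)^2\varphi=(2n+8)/n^2$. The integral then equals $\{\sigma_i^4w'(\sigma_i)^2+o(1)\}/(2T)$. Applying the Cauchy–Schwarz inequality over $\sigma_i$ completes the proof. ∎

Independence over $i$, bounded weights and $\mathbb Es_i^4\le C/N^2$ also give
$$\mathrm{var}\Big(\sum_i(\widetilde w_i-w_i)s_i\Big)\le C\max_i\{\mathbb E(\widetilde w_i-w_i)^2\}^{1/2}\to0.\tag{A.6}$$

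### A.4 Proof of Theorem 3.1

Throughout, $w=w_e$ and $Q=0$. Let $\widetilde S=\sum_iw_e(|u_i|/\sqrt T)\,s_i$.

*Upper bounds.* In $\mathcal G(\delta)$, (A.6) shows that $\mathrm{var}(\widetilde S-S)\to0$. Lemma A.1(iii) gives $|\mathbb E(\widetilde S-S)|\le C\sqrt{\kappa_T}$. This proves (i) for $\mathcal G(\delta)$, and also for $\mathcal O(\Delta)\subset\mathcal G(\Delta)$.

In $\mathcal M(a)$, choose $L=o(T)$ with $N=o(L^{1+2a})$. Among $\lfloor T/3L\rfloor$ disjoint windows of length $3L$, one carries a fraction $O(L/T)$ of $\|Z\|_F^2$. Setting the columns of $Z$ in that window to zero changes $S$ by $o(1)$ in mean square.

Compute $\widetilde w_i$ on the middle third of the window, and use $\widehat S=\sum_i\widetilde w_is_i$ with the modified $Z$. Its error has vanishing variance by (A.6). Applying Lemma A.1(ii) on each side of the window, its mean is $O(\sqrt NL^{-a-1/2})=o(1)$. This proves (i).

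Under any law satisfying Assumption 3.1, the weight $I_N/\mathbb E\sigma^2$ has risk
$$\tau^2\|Z\|_F^2\ \mathbb E\big[(1/\mathbb E\sigma^2-\sigma^{-2})^2\sigma^2\big]\to D\gamma.$$

*Lower bounds.* Use the laws (A.4) with $V=Z$, $g=g_0$, a fixed $m$, and $|\theta|\le\bar\theta$. By (A.2), they eventually lie in $\mathcal P$ for some $\bar\theta>0$ in case (ii), and for every $\bar\theta$ in case (iii).

Under $\mathbb P_\theta$ we have $\mathbb ES=0$. Since $\widetilde S$ depends only on $U$, (A.5) gives $\mathbb E\widetilde S=\theta\nu_T$, where
$$\nu_T=\Big(\sum_i\epsilon_i^2\Big)\iint w_e(\sigma|e|/\sqrt T)\,g_0(\sigma)\,\zeta\psi\ \varphi(e)p(\sigma)\,de\,d\sigma.$$
By (A.1), $\nu_T\to\ell_mD\gamma$, where $\ell_m=\lim_T\int\zeta\psi\varphi$ is positive and tends to one as $m\to\infty$. By (A.6), $\widetilde S-S-\theta\nu_T\to0$ in mean square, uniformly in $|\theta|\le\bar\theta$.

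Given any $\widehat S$, define the estimator $\widehat\theta=(\widetilde S-\widehat S)/\nu_T$. Then
$$\{\mathbb E(\widehat S-S)^2\}^{1/2}\ge\nu_T\{\mathbb E(\widehat\theta-\theta)^2\}^{1/2}-o(1).$$
The risk of $\widehat\theta$ may be computed under $\widetilde{\mathbb Q}_\theta$. By (A.1) and $|\psi|\le|\zeta|$, this smooth family has Fisher information at most $D\gamma+o(1)$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by the reciprocal of the average Fisher information plus the prior information. The prior proportional to $\cos^2(\pi\theta/2\bar\theta)$ on $[-\bar\theta,\bar\theta]$ has information $\pi^2/\bar\theta^2$. Therefore
$$\liminf\mathcal R(\mathcal P)\ge\frac{(\ell_mD\gamma)^2}{D\gamma+\pi^2/\bar\theta^2}.$$
This is positive in case (ii). In case (iii), let $\bar\theta\to\infty$ and then $m\to\infty$.

Finally, suppose $\widehat S-S=o_p(1)$ along every sequence of laws, and hence uniformly over $\mathcal P$. Since $\mathbb ES^4\le C$, truncating $\widehat S$ at $\pm n$ gives risk at most $C/n^2+o(1)$ for every $n$. This contradicts the positive lower bound. ∎

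## Appendix B: Expansion of WPC and Proof of Theorem 4.1

Write $P=P_F$ and $M=M_F$. Decompose
$$X=Z+AF'+\Lambda B',\qquad A=M_\Lambda XF(F'F)^{-1},\quad B=X'\Lambda(\Lambda'\Lambda)^{-1}.\tag{B.1}$$
By Assumption 4.1, the rows of $A$ and $B$ are bounded, and $Z$ satisfies (2.1).

### B.1 A general expansion

**Proposition B.1.** *Suppose Assumptions 3.1 and 4.1 hold; the condition on the factors is needed only for $L=T$. Let $w$ be admissible and $w_i=w(\sigma_i)$. Let $\widehat w_i,\widetilde w_i\in[1/C,C]$ be random, with $(\sigma_i,u_i,\widetilde w_i)$ independent over $i$. Assume:*

*(W1) $\sum_i(\widehat w_i-\widetilde w_i)^2=o_p(1)$.*

*(W2) $\max_i\mathbb E(\widetilde w_i-w_i)^2\to0$ and $\max_i|\mathbb E\widetilde w_i-\mathbb Ew|=o(T^{-1/2})$.*

*(W3) There are numbers $b_i$ with $\sum_ib_i^2=O(1)$ that bound $|\mathbb E\widetilde w_iv'u_i|$ and $|\mathbb E\widetilde w_i(v_1'u_i)(v_2'u_i)|$ for all unit vectors $v,v_1,v_2$ with $Pv_1=v_1$ and $Pv_2=0$.*

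*Then the WPC estimator with $\widehat W=\mathrm{diag}(\widehat w_i)$ satisfies $\|P_{\widehat F}-P\|=O_p(N^{-1/2})$ and*
$$D\,\mathbb Ew\cdot\sqrt{NT}(\widehat\beta-\beta)-\sum_i\mathbb E\widetilde w_is_i\ \to^d\ \mathcal N\big(0,\ D\,\mathbb E[\sigma^2w^2]\big).\tag{B.2}$$
*The centering term is $O\big((\sum_ib_i^2)^{1/2}\big)$.*

*Proof. Step 1: moment bounds.* We have $\mathbb EU'U=N\mathbb E\sigma^2I_T$ and $\mathbb E\|U'U-\mathbb EU'U\|_F^2\le CNT^2$. Hence
$$\|U\|^2=O_p(N+T\sqrt N)=o_p(N\sqrt T).\tag{B.3}$$

Suppose matrices $V_i$, each a function of $u_i$, satisfy $\mathbb E\|V_i\|_F^2\le Cn^2$ and $\|\mathbb E\widetilde w_iV_i\|_F\le Cnb_i$. Split $\sum_i\widehat w_iV_i$ into $\sum_i(\widehat w_i-\widetilde w_i)V_i$, a centered independent sum, and its mean. Each part is $O_p(n\sqrt N)$.

Apply this to $\lambda_iu_i'$, $Pu_iu_i'M$ and $Pu_iu_i'MB$ with $n=\sqrt T$, and to $x_iu_i'$ with $n=T$. In each case $\mathbb E\widetilde w_iV_i$ has bounded rank, so (W3) supplies the required bound. We obtain
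$$\|\Lambda'\widehat WU\|_F+\|PU'\widehat WUM\|_F+\|PU'\widehat WUMB\|_F=O_p(\sqrt{NT}),\qquad\|X'\widehat WU\|_F=O_p(T\sqrt N).\tag{B.4}$$

Since $Z'\Lambda=0$, the same splitting and (W2) give $\|Z'\widehat W\Lambda\|_F=O_p(\sqrt{NT})+o(N)=o_p(N)$. Put $\widehat B=X'\widehat W\Lambda(\Lambda'\widehat W\Lambda)^{-1}$. By (B.1),
$$\|M(\widehat B-B)\|_F=\|Z'\widehat W\Lambda(\Lambda'\widehat W\Lambda)^{-1}\|_F=o_p(1).\tag{B.5}$$

Now normalize by setting
$$\mathsf X=\tau\widehat W^{1/2}X,\qquad\mathsf U=\tau\widehat W^{1/2}U,\qquad\Theta=\tau\widehat W^{1/2}\Lambda F'.$$
Then $\|\mathsf X\|_F\le C$, and the $r$ nonzero singular values of $\Theta$ lie in $[1/C,C]$. Also $\mathsf X'\Theta=\tau^2\widehat B(\Lambda'\widehat W\Lambda)F'$. Hence (B.3)–(B.5) give
$$\begin{aligned}&\|\mathsf U\|^2=o_p(T^{-1/2}),&&\|\Theta'\mathsf U\|_F+\|\mathsf X'\mathsf U\|_F=O_p(N^{-1/2}),\\&\|P\mathsf U'\mathsf UM\|=O_p(\tau),&&\|P\mathsf U'\mathsf UM\mathsf X'\Theta\|=o_p(\tau).\end{aligned}\tag{B.6}$$

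*Step 2: consistency.* This step follows Bai (2009). Put $d=\widehat\beta-\beta$, $\mathsf E=\mathsf U-d\mathsf X$, $\widehat P=P_{\widehat F}$, $\widehat M=I-\widehat P$ and $\Pi=P_\Theta$. Optimality gives $\|(\Theta+\mathsf E)\widehat M\|_F^2\le\|\mathsf U\|_F^2$. Expanding the square,
$$\|(\Theta-d\mathsf X)\widehat M\|_F^2\le2|\langle(\Theta-d\mathsf X)\widehat M,\mathsf U\rangle|+r\|\mathsf U\|^2.$$
The left side is at least $d^2\|(I-\Pi)\mathsf X\widehat M\|_F^2\ge d^2/C$, by Assumption 4.1(iii) and $\widehat w_i\ge1/C$.

The right side is $(1+|d|)o_p(1)$. Indeed, $\Theta\widehat M$ and $\mathsf X\widehat P$ have rank at most $r$, and $|\langle\mathsf X,\mathsf U\rangle|\le\sqrt T\|\mathsf X'\mathsf U\|_F=o_p(1)$. Thus $d=o_p(1)$.

*Step 3: the factor space.* The matrix $\widehat P$ projects on the top $r$ eigenvectors of $\Xi=(\Theta+\mathsf E)'(\Theta+\mathsf E)$. The remaining eigenvalues are at most $\|\mathsf E\|^2=o_p(1)$. With probability approaching one, the $r$ nonzero eigenvalues of $P\Xi P$ are bounded away from zero.

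The sine theorem of Davis and Kahan (1970) bounds $\|\widehat P-P\|$ by the residual $\|M\Xi P\|$ divided by this gap. Since $M\Xi P=M\mathsf E'\Theta+M\mathsf E'\mathsf EP$, (B.6) gives
$$\eta:=\|\widehat P-P\|=O_p(N^{-1/2}+|d|).$$

Call a term *negligible* if its norm is $o_p(\tau+|d|)$. By (B.6) and $1/N=o(\tau)$, the following are negligible:
$$\eta^2,\qquad\eta\|\mathsf E\|^2,\qquad\eta\|\Theta'\mathsf E\|,\qquad\eta\|\mathsf X'\mathsf E\|,\qquad\mathsf E'\mathsf E-\mathsf U'\mathsf U.$$
We write $\approx$ for equality up to negligible terms. Every matrix remainder below has bounded rank, so it stays negligible inside a trace.

Let $\Omega=M\widehat PP$. The matrices $P\widehat PP-P$ and $M\widehat PM$ have norm at most $\eta^2$, so $\widehat P\approx P+\Omega+\Omega'$. Multiplying $\Xi\widehat P=\widehat P\Xi$ by $M$ on the left and $P$ on the right gives
$$(M\Xi P)(P\widehat PP)+(M\Xi M)\Omega=\Omega(P\Xi P)+(M\widehat PM)(M\Xi P).$$
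Hence $\Omega\,\Theta'\Theta\approx M\mathsf E'\Theta+M\mathsf U'\mathsf UP$. With $+$ denoting the pseudoinverse, it follows that
$$\Theta\Omega'\approx\Pi\mathsf EM+\Theta(\Theta'\Theta)^+P\mathsf U'\mathsf UM.\tag{B.7}$$

*Step 4: the slope.* The first-order condition for $\widehat\beta$ is $\langle\mathsf X,(\Theta+\mathsf E)\widehat M\rangle=0$. Since $\Theta M=0$ and $\Theta\Omega=0$, it gives $\langle\mathsf X,\mathsf EM-\Theta\Omega'\rangle\approx0$.

By the last bound in (B.6), the second term of (B.7) contributes $o_p(\tau)$ to this inner product. Thus, with $\mathsf Z=(I-\Pi)\mathsf XM$,
$$d\,\|\mathsf Z\|_F^2=\langle\mathsf Z,\mathsf U\rangle+o_p(\tau+|d|).$$
Now $\mathsf Z=\tau\widehat W^{1/2}\{Z-\Lambda(\widehat B-B)'M\}$. By (B.4), (B.5), (W1) and (W2),
$$\|\mathsf Z\|_F^2\to^pD\,\mathbb Ew,\qquad\tau^{-1}\langle\mathsf Z,\mathsf U\rangle=\sum_i\widehat w_is_i+o_p(1).$$
By (W1) and the bound in (A.6), the last sum equals $\sum_iw_is_i+\sum_i\mathbb E\widetilde w_is_i+o_p(1)$. The first of these sums converges to $\mathcal N(0,D\,\mathbb E[\sigma^2w^2])$ by Lyapunov's theorem. The second is at most $C(\sum_ib_i^2)^{1/2}$ in absolute value.

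This proves (B.2). In particular $d=O_p(\tau)$, so $\eta=O_p(N^{-1/2})$. ∎

Taking all weights equal to one and $b_i=0$ proves Theorem 4.1(i). Taking $\widehat w_i=\widetilde w_i=\sigma_i^{-2}$ gives the oracle limit.

### B.2 Estimated residuals

**Lemma B.1.** *Suppose Assumptions 3.1 and 4.1 hold and $T^{3/4}\le L\le T$. Define $\widetilde\sigma_i$ as in Appendix A.3, with $\mathcal T=\{1,\dots,L\}$ and $Q=P_{F_{[L]}}$. Then $\sum_i(\widehat\sigma_i^2-\widetilde\sigma_i^2)^2=o_p(1)$. Hence (W1) holds for $\widehat w_i=w(\widehat\sigma_i)$.*

*Proof.* In this proof, $u_i$ and $x_i$ are restricted to the first $L$ periods. Put $\widehat Q=P_{\widehat F_{[L]}}$.

Proposition B.1, applied to PC, gives $d_0:=\widehat\beta_{PC}-\beta=O_p(\tau)$ and $\|P_{\widehat F}F-F\|=O_p(\sqrt{T/N})$. Restrict the second bound to the first $L$ rows. Since the singular values of $F_{[L]}$ are at least $\sqrt{L/C}$,
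$$\|(I-\widehat Q)F_{[L]}\|^2=O_p(T/N),\qquad\|\widehat Q-Q\|^2=O_p\big(T/(NL)\big).$$
With $n_i=(I-\widehat Q)(F_{[L]}\lambda_i-d_0x_i)$, we have
$$(L-r)(\widehat\sigma_i^2-\widetilde\sigma_i^2)=|n_i|^2+2u_i'n_i+u_i'(Q-\widehat Q)u_i.$$
It suffices to show that each of the three terms has sum of squares $o_p(T^{3/2})$.

First, $\sum_i|n_i|^4=O_p(T^2/N)=o_p(T)$.

Second, by (B.3),
$$\sum_i(u_i'n_i)^2\le\|U\|^2\,O_p(T/N)+Cd_0^2\,T\sum_i|u_i|^2=o_p(T^{3/2}).$$

Third, let $Q_*$ project on the range of $Q-\widehat Q$, which has dimension at most $2r$. Then
$$\sum_i|Q_*u_i|^4\le4r\bar\sigma^2L\|U\|^2+\sum_i|u_i|^4\,1\{|u_i|^2>2\bar\sigma^2L\}.$$
Each term of the last sum is at most $4(|u_i|^2-L\sigma_i^2)^2$, whose mean is $O(L)$. So the right side is $o_p(NL\sqrt T)$. Multiplying by $\|\widehat Q-Q\|^2$ gives $o_p(T^{3/2})$. ∎

### B.3 Proof of Theorem 4.1(ii)

For the plug-in WPC, Lemmas A.1 and B.1 give (W1)–(W3) with $\sum_ib_i^2\le CN\delta^2/T\to0$. Apply (B.2) with $w=w_e$.

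For the separated WPC, we apply Proposition B.1 to the periods $t>2L$. To check its design conditions, set the first $2L$ periods of $X$ and $F$ to zero. This changes $\tau X$ by $o(1)$ in Frobenius norm and $P_F$ by $o(1)$ in operator norm. The subpanel therefore satisfies the conditions, with the same $D$.

Lemmas A.1 and B.1 give (W1)–(W3), with $\sum_ib_i^2\le CN/L^{1+2a}\to0$. Since $(T-2L)/T\to1$, (B.2) gives the result. ∎

## Appendix C: Proofs of the Power Bounds

### C.1 Reduction to a Gaussian problem

**Lemma C.1.** *Let $V$, $g$, $\varepsilon$ and $\mathbb P_\theta$ be as in Proposition 3.1, with $\tau^2\langle V,Z\rangle\to D_V$ and $\alpha+\varepsilon|\theta|<1$. A test valid over a class that eventually contains $\mathbb P_\theta$ has Gaussian power at most $\Phi\big(d_\theta+\Phi^{-1}(\alpha+\varepsilon|\theta|)\big)$, where $d_\theta\ge0$ and*
$$d_\theta^2=h^2\Gamma_e-2h\theta D_V\mathbb E[g/\sigma^2]+\theta^2D_V\mathbb E[g^2/\sigma^2].$$

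*Proof.* With $A$ and $B$ from (B.1), put $\Lambda^*=\Lambda+h\tau A$ and $F^*=F+h\tau B$. The rows and the projectors change by $O(\tau)$. So $(\Lambda^*,F^*)$ satisfies Assumption 4.1 with the same $D$.

At $(\beta_0,\Lambda^*,F^*)$ with errors $\mathbb P_\theta$, the rejection probability is at most $\alpha+o(1)$. By Proposition 3.1(i), it is at most $\alpha+\varepsilon|\theta|+o(1)$ when the errors follow $\mathbb Q_\theta$ instead.

Compare this last model with the alternative $(\beta_0+h\tau,\Lambda,F,\mathbb P_0)$. Reveal the $\sigma_i$, which have the same law in both. Given the $\sigma_i$, both models are Gaussian with the same covariance. By (B.1), their means differ by
$$h\tau Z-\theta\tau\,\mathrm{diag}(g(\sigma_i))V-h^2\tau^2AB'.$$
The last term has Frobenius norm $O(\tau)$. By the law of large numbers, the squared Mahalanobis distance between the means converges in probability to $d_\theta^2$.

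The log-likelihood ratio therefore converges to $\mathcal N(\mp d_\theta^2/2,\,d_\theta^2)$ under the two models. The Neyman–Pearson lemma gives the bound. ∎

### C.2 Proofs of Theorem 4.2 and Remark 4.1

Take $V=Z$ and $g=g_0$. By (A.1),
$$d_\theta^2=h^2\Gamma_e-(2h\theta-\theta^2)D\gamma.$$

For (ii), take $\theta=h$, so that $d_\theta^2=h^2\Gamma_0$. By (A.2), $\mathbb P_h$ eventually belongs to the class for each $\varepsilon$. Let $\varepsilon\to0$.

For (i), the right derivative of $d_\theta+\Phi^{-1}(\alpha+\varepsilon\theta)$ at zero is $-D\gamma/\sqrt{\Gamma_e}+\varepsilon/\varphi(c_\alpha)$. Fix $\varepsilon$ so that this is negative. For small $\theta>0$, the bound of Lemma C.1 is then below the oracle power, and $\mathbb P_\theta$ eventually belongs to the class by (A.2).

For Remark 4.1, Davydov's inequality bounds the covariance of a bounded variable and a square-integrable one by a constant times their norms and the square root of the strong mixing coefficient. So (W3) holds for the separated WPC with $b_i=C\exp(-cL^b/2)$. If $\log N=o(T^b)$, choose $T^{3/4}\le L=o(T)$ with $\log N=o(L^b)$. Then $\sum_ib_i^2\to0$, and Appendix B.3 applies.

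Conversely, strong mixing coefficients are at most $\rho_i(k)/4$. By Lemma 3.1, the class eventually contains $\mathcal O(\exp(-cT^b))$, whose index diverges when $\log N/T^b\to\infty$. ∎

### C.3 Proof of Theorem 4.3

Apply Lemma C.1 with $v_i=\mu_i(1,\dots,1)'$, $g=g_0$ and $\theta=h$. Then $D_V=D_b$ and $d_h^2=h^2(\Gamma_e-D_b\gamma)$. Since $\varepsilon$ is arbitrary, it remains to show that $\mathbb P_h\in\mathcal M_s(a)$ for large $T$.

Fix $i$ and $\sigma_i$, and write $q=\omega_iH$. The density $\varphi(1+q)$ is exchangeable, because $\zeta$ and $\xi$ are symmetric functions of the coordinates. Let $\bar q$ be the Gaussian average of $q$ over its last coordinate $e_T$. Define a Markov chain of order $T-1$ with transition density
$$\varphi(e_T)\,\frac{1+q(e_1,\dots,e_T)}{1+\bar q(e_1,\dots,e_{T-1})}.$$
By exchangeability, the first and last $T-1$ coordinates have the same law. So the chain has a strictly stationary version on $\mathbb Z$ in which any $T$ consecutive values have density $\varphi(1+q)$.

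Since $H$ is Lipschitz in $(\zeta,\xi)$, replacing $e_T$ by $\tilde e_T$ changes $q$ by at most
$$C|\omega_i|\big(|e_T-\tilde e_T|+|e_T^2-\tilde e_T^2|\big)/\sqrt T.$$
The one-step likelihood ratio relative to $\varphi$ therefore has Gaussian second moment at most $1+C\omega_i^2/T$, whatever the past.

Let $\ell$ be the conditional density of the next $T$ values, divided by $\varphi$. Iterating the last bound gives $\int\ell^2\varphi\le(1+C\omega_i^2/T)^T$, and so $\int(\ell-1)^2\varphi\le C\omega_i^2$. For a function $f$ of those $T$ values with stationary mean zero,
$$|\mathbb E[f\mid\text{past}]|=\Big|\int f\,(\ell-1-q)\,\varphi\Big|\le C|\omega_i|\,(\mathbb Ef^2)^{1/2}.$$

Successive blocks of length $T$ thus form a stationary Markov chain whose transition operator has norm at most $C|\omega_i|$ on centered square-integrable functions. By the Markov property, $\rho_i(k)\le(C|\omega_i|)^j$, where $j=\lceil k/T\rceil$.

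Finally, $|\omega_i|\le C\sqrt{T/N}=o(T^{-a})$, uniformly in $i$ and $\sigma_i$. For large $T$ and every $k$,
$$\rho_i(k)\le T^{-a}2^{-a(j-1)}\le(Tj)^{-a}\le k^{-a}.\qquad∎$$

### C.4 Proof of Theorem 4.4

*Attainment.* Let $\widehat\beta$ be the plug-in WPC with an admissible $w$. Lemmas A.1 and B.1 give (W1)–(W3). Since $Pz_i=0$, Lemma A.1(iii) and the Cauchy–Schwarz inequality give
$$\Big|\sum_i\mathbb E\widetilde w_is_i\Big|\le\bar b+o(1),\qquad\bar b=\sqrt{(D\kappa/2)\,\mathbb E[\sigma^4w'^2]}.$$
Under $\mathbb P_0$, the sum is zero by symmetry. Reject when
$$D\,\mathbb Ew\cdot\sqrt{NT}(\widehat\beta-\beta_0)>\bar b+c_\alpha\sqrt{D\,\mathbb E[\sigma^2w^2]}.$$
By (B.2), this test is valid. Its Gaussian power is $\Phi(x-c_\alpha)$, where $x$ is the ratio in (4.1).

*Upper bound on power.* Let $\mathcal K$ be the convex set of continuous $g$ with $\mathbb Eg=0$ and $2DJ(g)<\kappa$. For $g\in\mathcal K$, take $V=Z$, $\theta=1$ and $\varepsilon$ small. Proposition 3.1(ii) shows that eventually $\mathbb P_1\in\mathcal G(\delta)$. By Lemma C.1, the Gaussian power of any valid test is at most $\Phi(d_*-c_\alpha)$, where
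$$d_*=\sqrt D\ \inf_{g\in\mathcal K}\{\mathbb E[(h-g)^2/\sigma^2]\}^{1/2}.$$

In a Hilbert space, the distance from a point to a convex set is its largest distance to a half-space containing that set. Therefore
$$d_*=\sqrt D\ \sup_{0\ne w\in L^2(p)}\frac{h\,\mathbb Ew-\sup_{g\in\mathcal K}\mathbb E[gw]}{\sqrt{\mathbb E[\sigma^2w^2]}}.$$
The supremum is positive, as $w=1$ shows.

Here $\mathbb E[gw]=\int G'w$, and $G$ ranges over the $C^1$ functions that vanish at both endpoints and satisfy $\int G^2/(p\sigma^4)<\kappa/(2D)$. By the Riesz representation theorem, the inner supremum is finite exactly when $w$ has a square-integrable weak derivative. By integration by parts, it then equals $\{\kappa\,\mathbb E[\sigma^4w'^2]/(2D)\}^{1/2}$.

Replacing $w$ by $|w|$ does not lower the ratio. Nonnegative functions in the Sobolev space $H^1[\underline\sigma,\bar\sigma]$ are $H^1$-limits of admissible functions. Hence $d_*=\Psi(h,\kappa)$.

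*The last assertion.* For any $g$ with $\mathbb Eg=0$,
$$\mathbb E[(h-g)^2/\sigma^2]=h^2/\mathbb E\sigma^2+\mathbb E[(g-hg_0)^2/\sigma^2].$$
Thus $d_*=h\sqrt{\Gamma_0}$ exactly when $hg_0$ lies in the $L^2$-closure of $\mathcal K$. Since $J$ is a continuous quadratic form on $L^2$, this is equivalent to $2Dh^2J(g_0)\le\kappa$. ∎
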